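# Self-Controlled Pseudo-Likelihood for Poisson Square Root Graphical Models of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for longitudinal event data are fitted with a fixed effect for every subject and event type. The number of nuisance parameters can then be proportional to the number of observations, and each subject supplies one draw from a different model. We show that the interactions can still be learned by a logistic regression that compares counts within a subject.

The analysis rests on a new inequality. For any two Ising models of width at most $M\ge1$, with arbitrary external fields, the pseudo-likelihood ratio raised to the power $c/M$ has expectation at most one. The exponent is optimal up to a factor of $\log M$.

For Poisson square root graphical models of bounded width, this gives finite-sample confidence sets under arbitrary fixed effects. If the fixed effects are also bounded above, we estimate the within-subject part of the interactions from one observation. The squared error, weighted by the event rates, is controlled by the metric entropy of the model class, however many fixed effects there are. No mixing or incoherence condition is used. For sparse temporal templates under such bounds, we identify the information that governs edge detection. We prove a corresponding lower bound for weak effects when each subject has boundedly many timespans of each type.

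## 1. Introduction

Electronic health records, purchase histories and search logs follow many subjects over time, and these subjects differ greatly in their baseline event rates. A frail patient receives more drugs and more diagnoses than a healthy one. A method that ignores this will link drugs to conditions that they do not cause.

Geng et al. (2018) model such data with temporal Poisson square root graphical models (TPSQRs). Each subject has a Poisson square root graphical model (PSQR; Inouye et al., 2016) generated from a shared template. In their application, every subject also receives a fixed effect for every event type. Their sparsistency theorem concerns a simpler problem, with identically distributed samples and no fixed effects. This leaves a basic question open: *can the interactions of a graphical model be recovered from one draw per subject when the number of unknown baselines grows with the data?*

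Estimating the baselines jointly with the interactions is inconsistent in general (Neyman and Scott, 1948). The classical remedy is to condition them away (Andersen, 1970), as in the self-controlled case series (Farrington, 1995; Simpson et al., 2013). Liang and Qin (2000) condition on unordered pairs of responses. Tan et al. (2016) apply this idea to graphical models with conditionally independent replicates of each subject. A TPSQR has no such replicates, because repeated occurrences of a type belong to one dependent random field.

A second literature estimates a random field from a single observation. Following Chatterjee (2007), Dagan et al. (2021) bound the error of pseudo-likelihood by the metric entropy of the model class, for zero-field Ising models of bounded width. Later work allows fields with low-dimensional or sparse structure (Kandiros et al., 2021; Miles and Bhattacharya, 2026). Shah et al. (2022) allow subject-specific fields for compactly supported variables, with errors that depend on the entropy of the class of fields. In our setting that entropy can be proportional to the number of observations, and the variables are unbounded.

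We use the pairwise conditioning of Liang and Qin inside a single random field. Our contributions are the following.

- **A likelihood ratio inequality for pseudo-likelihood.** At bounded width, a suitable power of the Ising pseudo-likelihood ratio has expectation at most one (Theorem 1). The power does not depend on the dimension, the degrees or the fields, and phase transitions are allowed.
- **Estimation with incidental parameters.** At bounded width, we obtain confidence sets under arbitrary baselines. Under an upper bound on the baselines, we also obtain an entropy bound for the estimation error (Theorem 2). Events may be arbitrarily rare.
- **Sparsistency for TPSQRs with fixed effects.** Under such bounds, one small matrix per pair of event types controls detection (Theorem 3). For bounded group sizes and weak effects, the same matrix limits every method (Theorem 4).

## 2. Background

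### 2.1 Template Parameterization

The record of a subject is a sequence of timespans. Each has a time stamp, one of $p$ event types, and a count. We pool the timespans of all subjects as *nodes* $1,\dots,n$, with counts $x_j\in\mathbb N=\{0,1,\dots\}$, and write $y_j=\sqrt{x_j}$. As in Geng et al. (2018), time stamps and types are treated as fixed.

For an unordered pair of types $\{k,k'\}$, the vector $w_{kk'}=w_{k'k}$ holds one weight for each of $L$ lag windows and each temporal order. It has $2L$ entries, or $L$ entries if $k=k'$. Distinct nodes $j,l$ of types $k,k'$ interact with strength

$$\theta_{jl}=\langle w_{kk'},\phi_{jl}\rangle .$$

Here $\phi_{jl}$ is the one-hot vector recording their lag window and order. It is zero if the nodes belong to different subjects or their lag lies beyond the last window.

### 2.2 Poisson Pseudo-Likelihood

Geng et al. replace the conditional laws of a PSQR by Poisson laws. For $p$ variables, they minimize the sample mean of

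$$\sum_j\big(e^{\eta_j}-\eta_jx_j\big),\qquad \eta_j=\beta_{jj}+\sum_{l\ne j}\beta_{jl}x_l,$$

over symmetric $\beta$, with an $\ell_1$ penalty. This substitution is biased even without fixed effects.

**Proposition 1.** *Draw independent samples from the law on $\mathbb N^3$ proportional to $\exp(\epsilon y_1y_2+\epsilon y_2y_3)/\prod_jx_j!$, where $\epsilon\ne0$ is fixed and sufficiently small. If the penalty tends to zero, Poisson pseudo-likelihood selects the false edge $\{1,3\}$ with probability tending to one.*

This does not contradict their theorem. With its constants held fixed, its upper and lower conditions on the penalty are incompatible for large samples. We will use exact conditional probabilities instead.

## 3. Modeling

Partition the nodes into known *groups*, and let $g(j)$ be the group of $j$. In a TPSQR, a group consists of the timespans of one subject and one type. Each group has an unknown baseline $f_g:\mathbb N\to[0,\infty)$ with $f_g(0)=1$ and $v_g:=f_g(1)>0$. We also write $v_j=v_{g(j)}$.

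We observe one draw from

$$P(x)\propto\exp\Big(\tfrac12y^\top\Theta^*y\Big)\prod_{j=1}^nf_{g(j)}(x_j),\tag{1}$$

which is assumed to be normalizable. All interaction matrices are symmetric with zero diagonal. The *width* of $\Theta$ is $\max_j\sum_l|\theta_{jl}|$.

The choice $f_g(a)=e^{\alpha_g\sqrt a}/a!$ gives a PSQR with fixed effects $\alpha_g$. The choice $f_g(a)=e^{\alpha_ga}/a!$ gives group-specific Poisson rates. Taking $f_g(a)=0$ for $a\ge2$ gives an Ising model with group effects. Model (1) need not split into independent subjects, so it also covers a single network.

## 4. Estimation

### 4.1 Self-Controlled Pseudo-Likelihood

Let $e=\{j,j'\}$ be a pair of nodes in the same group $g$. Put $\mu_e=1/|g|$, $v_e=v_g$, and

$$z_e(\Theta)=\sum_{l\notin e}(\theta_{jl}-\theta_{j'l})y_l .$$

Swapping $x_j$ and $x_{j'}$ leaves the product of baselines unchanged. Given the two values and all other counts, the observed arrangement therefore has log-odds $(y_j-y_{j'})z_e(\Theta^*)$ against the swapped one.

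Call $e$ *active* if $0<|y_j-y_{j'}|\le1$. Our loss is

$$F(\Theta)=\sum_{e\text{ active}}\mu_e\log\Big(1+e^{-(y_j-y_{j'})z_e(\Theta)}\Big).\tag{2}$$

This is a weighted logistic regression. It is convex and involves no baseline or partition function. The difficulty is that its terms are dependent.

### 4.2 A Likelihood Ratio Inequality

An Ising model on $\{0,1\}^m$ is a law proportional to $\exp(h^\top x+\frac12x^\top Kx)$. Its width is that of $K$. The field $h$ is unrestricted.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $P$ and $Q$ are Ising models on $\{0,1\}^m$ of width at most $M$, where $M\ge1$, then*

$$\mathbb E_P\prod_{j=1}^m\left(\frac{Q(x_j\mid x_{-j})}{P(x_j\mid x_{-j})}\right)^{t}\le1\qquad\text{for }0\le t\le c_0/M.\tag{3}$$

*For arbitrarily large $M$, there are such models for which the expectation exceeds one at $t=12\log M/M$.*

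Besag's (1974) coding sets and Hölder's inequality give the bound for $t=1/\chi$, where $\chi$ is the chromatic number of the union of the two graphs. That exponent can be as small as $1/m$. The exponent in Theorem 1 is free of the graph.

An inequality of the form (3) is the starting point for finite-sample likelihood theory (Barron and Cover, 1991; Zhang, 2006) and for universal inference (Wasserman et al., 2020). Theorem 1 makes these methods available for the pseudo-likelihood of one dependent observation.

### 4.3 Estimation Guarantee

Our first assumption is standard in the one-sample literature. The constant $M$ need not be small.

**Assumption 1.** $\Theta^*$ has width at most $M$, where $M\ge1$.

The second bounds the baselines from above only. It holds for all three examples in Section 3 when $\log v_g\le A$.

**Assumption 2.** For some $A\ge0$, every group satisfies $v_g\le e^A$ and $f_g(a)\le v_ge^{Aa}/a!$ for $a\ge1$.

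We measure error in the *self-controlled seminorm*

$$\|\Delta\|_{\rm sc}^2=\sum_{e=\{j,j'\}}\mu_ev_e\sum_{l\notin e}v_l(\Delta_{jl}-\Delta_{j'l})^2.\tag{4}$$

To interpret it, consider the block of $\Delta$ between distinct groups $g$ and $h$, and let $\bar\Delta_{gh}$ be its mean. The block contributes $v_gv_h$ times the sum of its squared deviations from column means and from row means. This contribution lies between one and two times

$$v_gv_h\sum_{j\in g,\,l\in h}(\Delta_{jl}-\bar\Delta_{gh})^2.\tag{5}$$

Thus (4) is a Frobenius norm, weighted by event rates, that ignores constant blocks.

Write $D(\Theta)=F(\Theta)-F(\Theta^*)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M$ and $A$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $t=c_0/(2M)$.*

*(a) For every $\Theta$ of width at most $M$, $\ \mathbb E\,e^{-tD(\Theta)}\le1$.*

*(b) If Assumption 2 also holds, then for every such $\Theta$,*

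$$\mathbb E\,e^{-tD(\Theta)/4}\le\exp\big(-c\|\Theta-\Theta^*\|_{\rm sc}^2\big).$$

*(c) Suppose that both assumptions hold. Let $\mathcal T$ be a compact class of matrices of width at most $M$, and let $\mathcal N$ be its $1/n$-covering number in spectral norm. For $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$D(\Theta)\ge c\|\Theta-\Theta^*\|_{\rm sc}^2-C\log(\mathcal N/\delta)\quad\text{for all }\Theta\in\mathcal T.\tag{6}$$

*In particular, if $\Theta^*\in\mathcal T$, every minimizer $\hat\Theta$ of $F$ over $\mathcal T$ satisfies*

$$\|\hat\Theta-\Theta^*\|_{\rm sc}^2\le C\log(\mathcal N/\delta).$$

*All three statements remain true if (2) and (4) are restricted to the pairs in any fixed collection of groups.*

All proofs are in the Appendix.

Part (a) gives confidence sets with no restriction on the baselines. Fix a probability measure $\Pi$ on matrices of width at most $M$. By Markov's inequality, the convex set

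$$\Big\{\Theta:\int e^{t[F(\Theta)-F(\Theta')]}\,\Pi(d\Theta')<1/\delta\Big\}$$

contains $\Theta^*$ with probability at least $1-\delta$.

Part (c) should be compared with Theorem 1 of Dagan et al. (2021). For binary variables with zero field, they bound the squared Frobenius error by $C[\log(\mathcal N/\delta)+\log\log n]$. Our bound has the same entropy term, although the counts are unbounded and there may be order $n$ unknown baseline functions. The baselines enter through the seminorm. Theorem 4 shows that this change of loss is necessary.

## 5. Adverse Drug Reaction Discovery

In drug safety, the aim is to decide which blocks $w^*_{kk'}$ of the template are nonzero. We now specialize to TPSQRs.

### 5.1 Sparsistency Guarantee

Let $w_k$ be the concatenation of the blocks $w_{kk'}$ over $k'$. Let $b\ge1$ bound the number of nodes $l$ of any one type with $\phi_{jl}\ne0$, for every node $j$. The following condition implies Assumption 1.

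**Assumption 3.** For some $M\ge1$, $\ b\|w_k^*\|_1\le M$ for every $k$.

Let $F_k$ be the loss (2) restricted to groups of type $k$. It depends on the template only through $w_k$. The corresponding squared seminorm is $\|u\|_G^2=\sum_{k'}u_{k'}^\top G_{kk'}u_{k'}$, where

$$G_{kk'}=\sum_{\substack{e=\{j,j'\}\\ \text{of type }k}}\mu_ev_e\sum_{\substack{l\notin e\\ \text{of type }k'}}v_l(\phi_{jl}-\phi_{j'l})(\phi_{jl}-\phi_{j'l})^\top.$$

This quadratic form has no terms linking different blocks, which is why no incoherence condition is needed. Define the *information* in an effect $w$ by

$$I_{kk'}(w)=w^\top(G_{kk'}+G_{k'k})w .$$

Set $\lambda^2=C_1\log(npL/\delta)$, where $C_1$ is a sufficiently large constant depending only on $M$ and $A$. We consider two procedures.

**Subset search.** Let $\mathcal W_k$ consist of the vectors with $b\|w_k\|_1\le M$ and at most $d$ nonzero blocks. Report $\{k,k'\}$ if imposing $w_{kk'}=0$ raises $\min_{\mathcal W_k}F_k$ by more than $4dL\lambda^2$, or if the same happens with $k$ and $k'$ exchanged. This requires $O(p^{d+1})$ convex programs.

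**Penalized regression.** For a vector $u$ indexed like $w_k$, let $\Theta(u)$ be the matrix generated by $u$, with all other template weights zero. For a coordinate $a$ with unit vector $\mathbf 1_a$, put

$$s_a^2=\sum_{e\text{ active, of type }k}\mu_e\,z_e(\Theta(\mathbf 1_a))^2 .$$

For each type, solve the single convex program

$$\hat w_k\in\arg\min_{b\|w\|_1\le M}\ F_k(w)+2\lambda\sum_as_a|w_a|.\tag{7}$$

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, and that each $w_k^*$ has at most $d\ge1$ nonzero blocks. For $\delta\in(0,1/2]$, the following hold with probability at least $1-\delta$.*

*(a) Subset search reports no pair with $w^*_{kk'}=0$. It reports every pair with $I_{kk'}(w^*_{kk'})\ge CdL\lambda^2$.*

*(b) For every $k$,*

$$\|\hat w_k-w_k^*\|_G^2\le C\lambda^2\Bigg(1+b\sum_{k':\,w^*_{kk'}\ne0}\frac{\operatorname{tr}G_{kk'}+bL\lambda^2}{\sigma_{\min}(G_{kk'})}\Bigg),$$

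*where $\sigma_{\min}$ is the least eigenvalue and a zero denominator makes the bound infinite.*

For example, suppose that $b$ and $L$ are bounded and that all eigenvalues of all $G_{kk'}$ are of order $\gamma\ge\lambda^2$. Then (b) gives $\|\hat w_k-w_k^*\|_2^2=O(d\lambda^2/\gamma)$. If every nonzero weight has magnitude at least $\kappa$, thresholding at $\kappa/2$ recovers the signed support once $\gamma$ exceeds a constant multiple of $d\lambda^2/\kappa^2$.

### 5.2 Limits of Detection

We next show that $I_{kk'}$ limits every procedure. All pairs below consist of two distinct types.

**Theorem 4.** *Let $f_g(a)=e^{\alpha_g\sqrt a}/a!$.*

*(a) Suppose that $I_{kk'}(w)=0$. Consider testing the zero template against the template whose only nonzero block is $w_{kk'}=w$. If the fixed effects are unrestricted, no test has worst-case power above its level.*

*(b) Suppose that $n\ge2$ and every group has at most $b_0$ nodes. Fix $\alpha^\circ$ with entries at most $A$, and compute the information at $\alpha^\circ$. There is $c=c(A,b_0)>0$ with the following property. Take $m\ge16$ distinct pairs of types and nonzero effects $w^{(1)},\dots,w^{(m)}$ on them, with*

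$$\|w^{(r)}\|_\infty\le c/\log n,\qquad I(w^{(r)})\le c\log m.$$

*Then every estimator of the graph errs with probability at least $1/2$ for some template with single nonzero block $w^{(r)}$ and some $\alpha$ with $\|\alpha-\alpha^\circ\|_\infty\le1$.*

Suppose that $d$, $L$, $M$, $A$ and the group sizes are bounded, and that $n$ and $m$ are polynomially related to $p$. For effects in the range of part (b), Theorems 3 and 4 then place the detection threshold at $I_{kk'}(w)\asymp\log p$. This holds for each design and locally around each vector of fixed effects.

## 6. Conclusion

At bounded width, a power of the Ising pseudo-likelihood ratio obeys the basic inequality of a true likelihood ratio. Applied to swaps within groups, this gives confidence sets for count graphical models with arbitrary baselines. When the baselines are bounded above, it also gives entropy rates and graph recovery.

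We have not optimized $c_0$, and the constants in Theorems 2(b), 2(c) and 3 can deteriorate very rapidly with $M$ and $A$. The quantitative lower bound covers bounded group sizes and effects of size $O(1/\log n)$. Sharp detection limits for large groups remain open.

## Appendix

Section A.1 gives two technical lemmas, and Section A.2 proves Theorem 1. Section A.3 establishes two auxiliary results for counts. The remaining sections prove Theorems 2–4 and Proposition 1.

We repeatedly use the identity

$$\frac{d}{ds}\log\mathbb E_Pe^{sH}=\mathbb E_RH,\qquad R\propto Pe^{sH}.\tag{8}$$

For a function $\varphi$, let $\partial_j\varphi$ be its value at $x_j=1$ minus its value at $x_j=0$.

### A.1 Technical Lemmas

Part (a) of the first lemma is a weighted form of the second-moment argument of Chatterjee (2007).

**Lemma 1.** *Let $R$ be a law on $\mathbb N^m$ whose support is preserved when a coordinate is switched between $0$ and $1$. Suppose that $|\partial_j\partial_l\log R|\le\Gamma_{jl}$ for $j\ne l$ wherever this is defined, where $\Gamma$ is symmetric and nonnegative with row sums at most $\gamma$. Put*

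$$\pi_j=R(x_j=1\mid x_j\le1,x_{-j}),\qquad \xi_j=\mathbf 1\{x_j\le1\}(x_j-\pi_j).$$

*For real numbers $c_j$, let $S=\sum_jc_j^2\,\mathbb E\xi_j^2$. Then:*

*(a) $\mathbb E(\sum_jc_j\xi_j)^2\le(1+\gamma)S$.*

*(b) If $\varphi$ is square integrable and $\partial_j\varphi=c_j$ for all $j$, then $\mathbb E\varphi^2\ge S/(1+\gamma)$.*

*Proof.* Conditioning on $x_{-j}$ gives $\mathbb E[\xi_j\varphi]=\mathbb E[\xi_j^2\,\partial_j\varphi]$. The logistic function is 1-Lipschitz, so $|\partial_j\xi_l|\le\Gamma_{jl}$ for $l\ne j$. Using this in both orders gives

$$|\mathbb E\xi_j\xi_l|\le\Gamma_{jl}\min(\mathbb E\xi_j^2,\mathbb E\xi_l^2).$$

Part (a) follows from $2|c_jc_l|\le c_j^2+c_l^2$. For (b), we have $\mathbb E[\varphi\sum_jc_j\xi_j]=S$. Apply Cauchy–Schwarz and (a). ∎

Call a law $R$ *regular with constant $K$* if, for every $j$, we have $\mathbb E_Re^{x_j}<\infty$, $v_j\le e^K$, and

$$R(x_j=a\mid x_{-j})\le R(x_j=0\mid x_{-j})\,\frac{v_j\,e^{Ka+\langle\rho_j,x\rangle}}{a!}\qquad(a\ge1).$$

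Here $\rho_j$ is a fixed nonnegative vector with $\rho_{jj}=0$ and $\|\rho_j\|_1\le1/4$.

**Lemma 2.** *If $R$ is regular with constant $K$, then, with $C$ depending only on $K$,*

$$\mathbb Ee^{x_j}\le C,\qquad \mathbb E[x_jx_l]\le Cv_jv_l\ \ (j\ne l),\qquad R(x_j=0\mid x_{-j})\ge\frac1{1+Ce^{\langle\rho_j,x\rangle}}.$$

*Under Assumptions 1 and 2, the law (1) is regular with $K=A+2M^2$ and $\rho_{jl}=|\theta^*_{jl}|/(8M)$.*

*Proof.* Summing the defining inequality over $a$ gives the third bound. It also gives

$$\mathbb E\big[\mathbf 1\{x_j>0\}e^{2x_j}\mid x_{-j}\big]\le Cv_je^{\langle\rho_j,x\rangle}.\tag{9}$$

Let $E=\max_j\mathbb Ee^{x_j}$. By Hölder's inequality, $\mathbb Ee^{\langle\rho,x\rangle}\le E^{\|\rho\|_1}$ for nonnegative $\rho$ with $\|\rho\|_1\le1$. Hence (9) gives $E\le1+CE^{1/4}$, so $E\le C$. Applying (9) first at $l$ and then at $j$ gives

$$\mathbb E[x_jx_l]\le Cv_l\,\mathbb E\big[x_je^{\langle\rho_l,x\rangle}\big]\le Cv_lv_j\,\mathbb Ee^{\langle\rho_l+\rho_j,x\rangle}\le Cv_jv_l.$$

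For the last claim, use $\sqrt{ax_l}\le2Ma+x_l/(8M)$. All exponential moments of (1) are finite because $y^\top\Theta^*y\le M\sum_jx_j$. ∎

### A.2 Proof of Theorem 1

In this section all constants are absolute. Let $\psi(z)=\log(1+e^z)$, and note that $\psi''(z+u)\le e^{|u|}\psi''(z)$.

Write the conditional log-odds at site $j$ as $\eta_j$ under $P$ and $\eta_j+a_j$ under $Q$, where

$$\eta_j=h_j+\sum_lK_{jl}x_l,\qquad a_j=\beta_j+\sum_l\Delta_{jl}x_l .$$

The logarithm of $P(x_j\mid x_{-j})/Q(x_j\mid x_{-j})$ is

$$\ell_j=\psi(\eta_j+a_j)-\psi(\eta_j)-a_jx_j.$$

We must show that $\mathbb E_P\exp(-t\sum_j\ell_j)\le1$. By Jensen's inequality, such a bound at one exponent implies it at all smaller positive exponents. Put $B_{jl}=|K_{jl}|+|\Delta_{jl}|$. The row sums of $B$ are at most $3M$.

**Step 1: reduction to small width.** We use the conditioning idea of Dagan et al. (2021), with a partition argument of Lovász (1966). Let $\epsilon\in(0,1/2]$ be the constant fixed in Step 2.

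Partition the sites into $q_0=\lceil3M/\epsilon\rceil$ classes so as to minimize the total $B$-weight within classes. Each site has weight at most $\epsilon$ to its own class, since otherwise moving it would lower the total.

By Hölder's inequality, it suffices to prove the bound for the sum over one class with an absolute exponent. The final exponent is then divided by $q_0$. Conditioning on the spins outside that class changes only the fields. We may therefore assume that $B$ has row sums at most $\epsilon$.

Call $j$ *far* if $|\beta_j|>1$, and *near* otherwise. By Cauchy–Schwarz, it suffices to treat the two kinds of site separately.

**Step 2: far sites.** Fix a far site $j$, and put $p=\psi'(h_j)$ and $q=\psi'(h_j+\beta_j)$. Define

$$r_j(s)=\max_{x_{-j}}\frac{Q(x_j=s\mid x_{-j})}{P(x_j=s\mid x_{-j})}.$$

Changing $z$ by at most $\epsilon$ changes $\log\psi'(z)$ by at most $2\epsilon(1-\psi'(z))$. It changes $\log(1-\psi'(z))$ by at most $2\epsilon\psi'(z)$. Hence, for every $x_{-j}$,

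$$\mathbb E_P\big[\sqrt{r_j(x_j)}\mid x_{-j}\big]\le\sqrt{pq}\,e^{3\epsilon(2-p-q)}+\sqrt{(1-p)(1-q)}\,e^{3\epsilon(p+q)}.$$

By the symmetries of the right side, we may assume that $p\le q$ and $p+q\le1$. Then $p\le1/2$, and $|\beta_j|>1$ gives $q\ge 2ep/(1+e)>1.4p$. The right side is at most

$$1-\tfrac12(\sqrt q-\sqrt p)^2+C\epsilon q\le1-cq+C\epsilon q.$$

Fix $\epsilon$ small enough that this is at most one. Each $r_j$ depends on $x_j$ alone, so the factors can be integrated out one at a time:

$$\mathbb E_P\exp\Big(-\tfrac12\sum_{j\text{ far}}\ell_j\Big)\le\mathbb E_P\prod_{j\text{ far}}\sqrt{r_j(x_j)}\le1 .$$

**Step 3: near sites.** Condition on the far spins. All sums now run over near sites. For spins anywhere in $[0,1]$, we have $|a_j|\le2$ and $|\eta_j-h_j|\le1$. Put

$$\ell=\sum_j\ell_j,\qquad\nu_j=\psi''(h_j),\qquad\zeta_j=x_j-\psi'(\eta_j).$$

Taylor's theorem gives

$$\ell_j\ge c\nu_ja_j^2-a_j\zeta_j.\tag{10}$$

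Let $R\propto Pe^{-t\ell}$ with $0\le t\le1$. By (8), it suffices to show that $\mathbb E_R\ell\ge0$ for all $t$ below an absolute constant.

We have $\partial_j\ell_j=-a_j$. For $l\ne j$, the difference $\partial_j\ell_l$ is the integral over $x_j\in[0,1]$ of

$$\Delta_{jl}\big[\psi'(\eta_l+a_l)-x_l\big]+K_{jl}\big[\psi'(\eta_l+a_l)-\psi'(\eta_l)\big].$$

Along this segment, $\eta_l$ moves by at most $|K_{jl}|$ and $a_l$ by at most $|\Delta_{jl}|$. All relevant values of $\psi''$ are $O(\nu_l)$. Therefore

$$\partial_j\ell=-a_j-\sum_l\Delta_{jl}\zeta_l+O\Big(\sum_l\nu_lB_{jl}\big(|a_l|+|\Delta_{jl}|\big)\Big).\tag{11}$$

In particular, $|\partial_j\ell|\le C$.

Under $R$, the log-odds at $j$ is $\eta_j-t\partial_j\ell$. In the notation of Lemma 1, it follows that

$$c\nu_j\le\mathbb E_R\xi_j^2\le C\nu_j,\qquad|\zeta_j-\xi_j|\le Ct\nu_j|\partial_j\ell|.\tag{12}$$

Since $\psi''\le1/4$, we also have $|\partial_j\partial_l\log R|\le2B_{jl}+(B^2)_{jl}$. So Lemma 1 applies with $\gamma=3$.

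Define

$$U=\sum_j\nu_j\mathbb E_Ra_j^2,\qquad V=\sum_j\nu_j\mathbb E_R(\partial_j\ell)^2,\qquad W=\sum_{j,l}\nu_j\nu_l\Delta_{jl}^2.$$

Lemma 1(b), applied to each $a_j$, gives $W\le CU$. Lemma 1(a) gives

$$\sum_j\nu_j\,\mathbb E_R\Big(\sum_l\Delta_{jl}\xi_l\Big)^2\le CW.$$

The row sums of $B$ and the numbers $\nu_j$ are at most one. Cauchy–Schwarz and (12) thus give

$$\sum_j\nu_j\,\mathbb E_R\Big(\sum_l\Delta_{jl}(\zeta_l-\xi_l)\Big)^2\le Ct^2V,$$

$$\sum_j\nu_j\,\mathbb E_R\Big(\sum_l\nu_lB_{jl}\big(|a_l|+|\Delta_{jl}|\big)\Big)^2\le2U+2W.$$

Substituting these bounds in (11) yields $V\le CU+Ct^2V$. Hence $V\le CU$ for small $t$.

Finally, $\mathbb E_R[a_j\xi_j]=0$ because $a_j$ does not depend on $x_j$. By (10) and (12),

$$\mathbb E_R\ell\ge cU-Ct\sqrt{UV}\ge(c-Ct)U.$$

This is nonnegative for all $t$ below an absolute constant, which proves (3).

**Step 4: the exponent.** For $m\ge4$, let $Q$ be uniform and let $P(x)\propto m^{s(2-s)}$, where $s=\sum_jx_j$. The width of $P$ is $M=2(m-1)\log m$. Its normalizing constant is at most $\sum_{s\ge0}m^{s(3-s)}\le3m^2$.

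At $x=0$, each ratio in (3) equals $(1+m)/2\ge\sqrt m$. The expectation is therefore at least $m^{tm/2}/(3m^2)$. This exceeds one for $t\ge6/m$, and $12\log M/M\ge6/m$. ∎

### A.3 Auxiliary Results

Assumptions 1 and 2 are in force in this section. Note that $\sum_{e\ni j}\mu_e\le1$ for every node $j$.

Fix $\Theta$ of width at most $M$, and put $\Delta=\Theta-\Theta^*$. For $e=\{j,j'\}$, set $B_{el}=1$ if $l\in e$, and otherwise

$$B_{el}=|\theta^*_{jl}|+|\theta^*_{j'l}|+|\theta_{jl}|+|\theta_{j'l}|.$$

Then

$$\sum_lB_{el}\le2+4M,\qquad\sum_e\mu_eB_{el}\le1+2M.\tag{13}$$

Put $u_e=\sum_{l\notin e}B_{el}y_l$, so that $u_e\ge|z_e(\Theta^*)|+|z_e(\Theta)|$. The curvature of $F$ will be bounded below by a multiple of

$$H=\sum_e\mu_e\mathbf 1\{x_j+x_{j'}=1\}\,z_e(\Delta)^2\exp(-u_e).$$

**Lemma 3.** *For $0\le s\le1$, $\ \mathbb Ee^{-sH}\le\exp(-cs\|\Delta\|_{\rm sc}^2)$.*

*Proof.* By (8), it suffices to show that $\mathbb E_RH\ge c\|\Delta\|_{\rm sc}^2$ for $R\propto Pe^{-sH}$, uniformly in $s\in[0,1]$.

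Regard $z_e(\Delta)^2\exp(-u_e)$ as a function of $y\in[0,\infty)^n$. Since $|z_e(\Delta)|\le u_e$, this function is at most one. Its first derivatives are $O(B_{el})$, and its second derivatives are $O(B_{el}B_{el'})$. Together with (13), this has two consequences:

- Changing $x_l$ from $0$ to $a$ changes $H$ by at most $C\sqrt a$.
- We have $|\partial_l\partial_{l'}H|\le C\sum_e\mu_eB_{el}B_{el'}$, and this matrix has row sums at most $C$.

Fix $e=\{j,j'\}$. Consider any law obtained from $R$ by fixing some of $x_j,x_{j'}$ at values in $\{0,1\}$, and possibly reweighting by $\exp(-u_e)$. By the first consequence, this law is regular with constant $C$, with the vectors $\rho_l$ of Lemma 2 restricted to the free coordinates. At a free coordinate $l$, the conditional odds of $1$ against $0$ are at least

$$v_l\exp\big(-8M\langle\rho_l,x\rangle-C\big).$$

By Lemma 2 and Markov's inequality, $\langle\rho_l,x\rangle\le C$ with probability at least $1/2$. On that event, which depends only on $x_{-l}$,

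$$\Pr(x_l=0\mid x_{-l})\ge c,\qquad\Pr(x_l=1\mid x_{-l})\ge cv_l.\tag{14}$$

Let $R'$ be $R$ conditioned on $(x_j,x_{j'})=(1,0)$, and let $R''\propto R'\exp(-u_e)$. Two applications of (14) give $R(x_j=1,x_{j'}=0)\ge cv_e$. Jensen's inequality and Lemma 2 give $\mathbb E_{R'}\exp(-u_e)\ge c$.

Under $R''$, (14) gives $\mathbb E\xi_l^2\ge cv_l$. Since $u_e$ is additive, the second consequence shows that Lemma 1 applies to $R''$ with $\gamma\le C$. Hence

$$\mathbb E_{R''}z_e(\Delta)^2\ge c\sum_{l\notin e}v_l(\Delta_{jl}-\Delta_{j'l})^2 .$$

The product of these three lower bounds is a lower bound for

$$\mathbb E_R\big[\mathbf 1\{x_j=1,x_{j'}=0\}\,z_e(\Delta)^2\exp(-u_e)\big].$$

Summing with weights $\mu_e$ completes the proof. ∎

The next lemma controls the penalty weights in (7).

**Lemma 4.** *In the setting of Section 5, let $G_{aa}=\|\mathbf 1_a\|_G^2$. With probability at least $1-\delta'$,*

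$$s_a^2\le Cb\big(G_{aa}+b\log(1/\delta')\big).$$

*Proof.* The matrix $\Theta(\mathbf 1_a)$ has entries in $\{0,1\}$, with at most $b$ ones in each row. For $e=\{j,j'\}$ of type $k$, let $c_{el}$ be the difference of its $(j,l)$ and $(j',l)$ entries. By Cauchy–Schwarz, $s_a^2\le2bV$, where

$$V=\sum_e\mu_e\mathbf 1\{x_j+x_{j'}>0\}\sum_{l\notin e}c_{el}^2x_l .$$

Changing one count from $0$ to $r$ increases $V$ by at most $br$ plus a linear function of the other counts. That function has nonnegative coefficients summing to at most $2b$.

Hence $R\propto Pe^{sV}$ is regular with constant $C$ for $0\le s\le1/(16b)$. Lemma 2 gives $\mathbb E_RV\le CG_{aa}$. By (8),

$$\log\mathbb Ee^{V/(16b)}\le CG_{aa}/(16b).$$

Markov's inequality gives the claim. ∎

### A.4 Proof of Theorem 2

Nothing below changes if only the pairs in some of the groups are used.

**Part (a).** Number the nodes of each group $g$, and color a pair by the sum of its two numbers modulo $|g|$. Each color class is a matching. Choose one color uniformly in each group. The resulting matching $\pi$ contains each pair $e$ with probability $\mu_e$.

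Thus $D$ is the average over $\pi$ of the unweighted loss difference $D_\pi$ on the pairs in $\pi$. By Jensen's inequality, it suffices to show that $\mathbb Ee^{-tD_\pi}\le1$ for each fixed $\pi$.

Condition on $x$ up to swaps of the active pairs in $\pi$. Such swaps do not change which pairs are active. The remaining randomness is one bit $\sigma_e$ for each active pair, and

$$y=y^0+\sum_e\sigma_ed_e,\qquad d_e=|y_j-y_{j'}|\,(\mathbf 1_j-\mathbf 1_{j'}),$$

where $y^0$ and the $d_e$ are fixed by the conditioning.

For any $\Theta$ of width at most $M$, the weight $\exp(\frac12y^\top\Theta y)$ defines an Ising model in $\sigma$ with couplings $d_e^\top\Theta d_{e'}$. The vectors $d_e$ have disjoint supports of size two and entries in $[-1,1]$. This model therefore has width at most $2M$. Its negative log pseudo-likelihood is the loss on $\pi$.

For $\Theta=\Theta^*$, the model is the true conditional law, because the baselines cancel. Theorem 1 now gives (a).

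**Part (b).** Let $\bar\Theta=(\Theta+\Theta^*)/2$. The logistic loss has second derivative at least $e^{-|z|}/4$. Use this bound on the pairs with $x_j+x_{j'}=1$, and convexity on the others. We obtain

$$D(\Theta)\ge2D(\bar\Theta)+H/16 .$$

By Cauchy–Schwarz, part (a) and Lemma 3,

$$\mathbb Ee^{-tD(\Theta)/4}\le\big(\mathbb Ee^{-tD(\bar\Theta)}\big)^{1/2}\big(\mathbb Ee^{-tH/32}\big)^{1/2}\le\exp\big(-c\|\Delta\|_{\rm sc}^2\big).$$

**Part (c).** By (b), Markov's inequality and a union bound, (6) holds on a $1/n$-net of $\mathcal T$ with probability at least $1-\delta/2$.

Let $\bar x=n^{-1}\sum_jx_j$. Lemma 2 and Jensen's inequality give $\mathbb Ee^{\bar x}\le C$. So $\bar x\le\log(2C/\delta)$ with probability at least $1-\delta/2$.

Let $E$ be the difference between a member of $\mathcal T$ and a nearest net point. We have

$$z_e(E)=(Ey)_j-(Ey)_{j'}+E_{jj'}(y_j-y_{j'}).$$

The logistic loss is 1-Lipschitz. The two values of $F$ therefore differ by at most

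$$\|Ey\|_1+n\|E\|_{\rm op}\le\sqrt{\bar x}+1 .$$

Also, $\|E\|_{\rm sc}^2\le C\|E\|_F^2\le C/n$. These bounds extend (6) from the net to $\mathcal T$, with adjusted constants. The last claim follows from $D(\hat\Theta)\le0$. ∎

### A.5 Proof of Theorem 3

The matrix $\Theta(u)$ has width, and hence spectral norm, at most $b\|u\|_1$. Fix a type $k$ and a support of size $s\ge1$. Consider the matrices $\Theta^*+\Theta(u)$ with $u$ supported there and $b\|u\|_1\le2M$. They have width at most $3M$, and their covering number is at most $(1+4Mn)^s$.

Apply (6) to this class, with $3M$ in place of $M$ and failure probability $\delta(4pL)^{-s}/(2p)$. There are at most $(2pL)^s$ supports of size $s$. Hence, with probability at least $1-\delta/2$,

$$F_k(w_k^*+u)-F_k(w_k^*)\ge c\|u\|_G^2-\lambda^2\|u\|_0\tag{15}$$

for every $k$ and every $u$ with $b\|u\|_1\le2M$.

By Lemma 4 and a union bound, with probability at least $1-\delta/2$ all penalty weights satisfy

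$$s_a^2\le Cb(G_{aa}+b\lambda^2).\tag{16}$$

We work on the intersection of these two events.

**Part (a).** For $w\in\mathcal W_k$, we have $\|w-w_k^*\|_0\le4dL$. By (15),

$$F_k(w_k^*)\le\min_{\mathcal W_k}F_k+4dL\lambda^2.$$

If $w^*_{kk'}=0$, then $w_k^*$ is feasible in the restricted problem. The same holds for $k'$, so the pair is not reported.

If $w\in\mathcal W_k$ has $w_{kk'}=0$, then (15) gives

$$F_k(w)\ge\min_{\mathcal W_k}F_k+c\,w_{kk'}^{*\top}G_{kk'}w^*_{kk'}-4dL\lambda^2.$$

Suppose that $I_{kk'}(w^*_{kk'})>16dL\lambda^2/c$. Then this bound exceeds the reporting threshold for $k$ or for $k'$.

**Part (b).** Write $\|u\|_s=\sum_as_a|u_a|$ and $\hat u=\hat w_k-w_k^*$. We transfer (15) to $\hat u$ by Maurey's sampling argument, using the pairwise rounding of Srinivasan (2001) to preserve the $\ell_1$ norm.

Start from $u=\hat u$. Call a coordinate *unsettled* if $u_a\ne0$ and $s_a|u_a|<\lambda$. While two unsettled coordinates remain, transfer absolute value from one to the other, keeping their signs, until one of them reaches zero or satisfies $s_a|u_a|=\lambda$. Choose between the two directions at random so that the change has mean zero.

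Each step settles a coordinate, so the process ends. Writing $\mathbb E'$ for expectation over the rounding, the final vector satisfies

$$\mathbb E'u=\hat u,\qquad\|u\|_1=\|\hat u\|_1,\qquad\mathbb E'\|u\|_0\le1+\|\hat u\|_s/\lambda .$$

Define the quadratic form

$$J(h)=\sum_{e\text{ active, of type }k}\mu_ez_e(\Theta(h))^2.$$

If $h$ has two nonzero coordinates, then $J(h)\le2\sum_as_a^2h_a^2$. Every coordinate that moves satisfies $s_a|u_a|\le\lambda$. Orthogonality of martingale increments therefore gives

$$\mathbb E'J(u-\hat u)\le2\sum_as_a^2\operatorname{Var}'(u_a)\le2\lambda\|\hat u\|_s .$$

The Hessian form of $F_k$ is at most $J/4$. By Taylor's theorem, (15) and Jensen's inequality,

$$F_k(\hat w_k)\ge\mathbb E'F_k(w_k^*+u)-\tfrac14\lambda\|\hat u\|_s\ge F_k(w_k^*)+c\|\hat u\|_G^2-\lambda^2-\tfrac54\lambda\|\hat u\|_s .$$

Let $S$ be the set of coordinates in the nonzero blocks of $w_k^*$. Optimality in (7) gives

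$$F_k(\hat w_k)-F_k(w_k^*)\le2\lambda\big(2\|\hat u_S\|_s-\|\hat u\|_s\big).$$

Combining the last two displays yields $c\|\hat u\|_G^2\le\lambda^2+4\lambda\|\hat u_S\|_s$. By Cauchy–Schwarz,

$$\|\hat u_S\|_s^2\le\|\hat u\|_G^2\sum_{k':\,w^*_{kk'}\ne0}\frac{\sum_{a\in\text{block }k'}s_a^2}{\sigma_{\min}(G_{kk'})}.$$

Solving the resulting quadratic inequality and using (16) proves (b). ∎

### A.6 Proof of Theorem 4

We absorb the block means into random fixed effects by the Hubbard–Stratonovich identity.

Consider a template with a single nonzero block $w=w_{kk'}$, and let $\Theta$ be its matrix. For each subject $i$ who has both types, let $g_i$ and $h_i$ be the two groups, and let $\bar\theta_i$ be the mean of the block between them.

Take $\sigma^2\ge\|w\|_\infty$. Let $\Sigma$ be the symmetric matrix indexed by groups with diagonal $\sigma^2$, entries $\Sigma_{g_ih_i}=-\bar\theta_i$, and zeros elsewhere. It is positive semidefinite.

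Let $Z(\Theta,\alpha)$ be the normalizing constant of (1). Give $\alpha$ the prior proportional to $Z(\Theta,\alpha)\,N(\alpha^\circ,\Sigma)(d\alpha)$. Put $S_g=\sum_{j\in g}y_j$. Gaussian integration shows that the marginal law of $x$ is

$$P_w(x)\propto\frac{\exp\big(\langle\alpha^\circ,S\rangle+\frac{\sigma^2}2\|S\|_2^2+T\big)}{\prod_jx_j!},\qquad T=\sum_i\sum_{j\in g_i,\,l\in h_i}(\theta_{jl}-\bar\theta_i)y_jy_l .$$

The exponent is $O(1+\sum_jx_j)$, so this law and the prior are both normalizable. The zero template, with $\Sigma$ equal to $\sigma^2$ times the identity, gives the same expression with $T=0$. Call that law $P_0$.

**Part (a).** If $I_{kk'}(w)=0$, then $T=0$ by (5). Thus $P_w=P_0$ for any choice of $\alpha^\circ$. The average rejection probabilities under the two priors agree, which proves the claim.

**Part (b).** Constants now depend on $A$ and $b_0$. Use $\sigma^2=c/\log n$ for all $m$ templates.

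For $0\le s\le1$, the law proportional to $P_0e^{sT}$ has pair interactions of width at most $3b_0\sigma^2$, together with a term $\sigma^2x_j/2$ at each node. For small $c$, it is regular with a constant depending only on $A$. Subjects are independent under this law. By Cauchy–Schwarz, Lemma 2 and (5),

$$\operatorname{Var}_s(T)\le b_0^2\sum_i\sum_{j\in g_i,\,l\in h_i}(\theta_{jl}-\bar\theta_i)^2\,\mathbb E_s[x_jx_l]\le CI_{kk'}(w).$$

Consequently,

$$\mathrm{KL}(P_w\|P_0)=\int_0^1s\operatorname{Var}_s(T)\,ds\le Cc\log m .$$

By Fano's inequality, every estimator of $r$ has average error at least $1-Cc-\log2/\log m$. This is at least $0.6$ for small $c$.

It remains to localize the priors. Given $x$, the law of $\alpha$ is $N(\alpha^\circ+\Sigma S,\Sigma)$. Lemma 2 gives $\max_jx_j\le\log(Cn)$ with probability at least $0.95$. The centered Gaussian has maximum modulus at most $\sigma\sqrt{2\log(40n)}$ with probability at least $0.95$. Hence, with probability at least $0.9$,

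$$\|\alpha-\alpha^\circ\|_\infty\le2b_0\sigma^2\sqrt{\log(Cn)}+\sigma\sqrt{2\log(40n)}\le1,$$

provided that $c$ is small. Removing the exceptional event leaves average error at least $1/2$. The $m$ templates have distinct graphs, so the claim follows. ∎

### A.7 Proof of Proposition 1

The population objective is smooth in $(\beta,\epsilon)$ and has a positive definite Hessian in $\beta$. At $\epsilon=0$, the counts are independent Poisson variables of mean one, and the minimizer is $\beta=0$. The implicit function theorem gives a smooth minimizer $\beta(\epsilon)$ for small $\epsilon$. Its stationarity equations are $\mathbb Ee^{\eta_j}=\mathbb Ex_j$ and

$$2\operatorname{Cov}(x_j,x_l)=\operatorname{Cov}(e^{\eta_j},x_l)+\operatorname{Cov}(e^{\eta_l},x_j).\tag{17}$$

For a Poisson variable $X$ of mean one, put $\kappa=\operatorname{Cov}(X,\sqrt X)>0$ and $u=\operatorname{Var}(\sqrt X)$. Then

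$$\operatorname{Cov}(x_1,x_2)=\operatorname{Cov}(x_2,x_3)=\epsilon\kappa^2+O(\epsilon^2).$$

Moreover, $\mathbb E[x_1\mid x_2]=1+\epsilon\kappa y_2+O(\epsilon^2)$ in $L^2$, and likewise for $x_3$. Conditional independence given $x_2$ therefore yields

$$\operatorname{Cov}(x_1,x_3)=\epsilon^2\kappa^2u+O(\epsilon^3).$$

At first order, (17) gives $\beta_{12}=\beta_{23}=\epsilon\kappa^2+O(\epsilon^2)$ and $\beta_{13}=O(\epsilon^2)$. Each term on the right of (17) for the pair $\{1,3\}$ then equals $\epsilon^2\kappa^4+\beta_{13}+O(\epsilon^3)$. Hence

$$\beta_{13}=\epsilon^2\kappa^2(u-\kappa^2)+O(\epsilon^3).$$

The Cauchy–Schwarz inequality $\kappa^2\le u$ is strict, because $\sqrt X$ is not an affine function of $X$. So $\beta_{13}>0$ for small $\epsilon\ne0$.

When the penalty tends to zero, the convex empirical objectives converge pointwise almost surely to the population objective. Their minimizers therefore converge to $\beta(\epsilon)$, and the false edge is eventually selected. ∎
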